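\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb,microtype}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\reals}{\mathbb{R}}

\title{When Is a One-Shot Subsidy Optimal? \\ Exact Thresholds for Wealth Dynamics under Convexity Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Acharya, Arunachaleswaran, Kannan, Roth and Ziani model how a population's wealth changes between generations, and ask which constant subsidy best lifts it to the unstable fixed point of the dynamics. For a designer with discount factor $\rho$ and weight $\lambda$ on spending, they show that a single payment is optimal if $\rho\ge\lambda$ and is not optimal if $\rho<\lambda(1-\delta)$. Here $\delta$ is the largest one-round loss of wealth on the way, as a fraction of the initial gap.

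We resolve the remaining range when the update rule is convex between its two lower fixed points, or satisfies a weaker chord condition. For such rules, no constant subsidy that reaches the target beats both the single payment and the slowest possible subsidy, and this determines the critical discount factor exactly. In particular, $\rho\ge\lambda$ can be relaxed to $(1-\rho)(\lambda-\rho)\le\rho\delta^2/(1-\delta)$, the weakest sufficient condition in terms of $\lambda,\rho,\delta$. In the Gaussian admissions model, started at the low fixed point, our hypothesis holds for at least three quarters of the admission thresholds that produce three fixed points. We show that it cannot be dropped, even in that model. Finally, for every S-shaped update rule and every starting wealth, we give a necessary and sufficient condition for the single payment to be optimal among all time-varying schedules.
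\end{abstract}

\section{Introduction}

When opportunity depends on inherited wealth, a poor population can stay poor indefinitely. A funding agency can end this by raising the population to a tipping point beyond which wealth grows unaided. It may pay the whole amount now, or spread smaller payments over many generations. Spreading defers the expense, but it prolongs poverty, and part of each payment erodes before the next arrives.

\citet{AAKRZ} formalize this choice. In their model a university admits applicants using a score that mixes talent with wealth, and a population's admission rate becomes its next mean wealth. This gives an update rule $f$, which can have a low attracting fixed point $z_1$, an unstable one $z_2$, and a high attracting one. A designer pays a constant subsidy $C$ per round until wealth, initially $\mu^0$, reaches $z_2$. The designer's loss puts weight $\lambda$ on spending and $1-\lambda$ on the remaining wealth gap, and discounts both by $\rho$.

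There are two extreme options. The \emph{1-shot} subsidy pays the whole gap $D=z_2-\mu^0$ at once. The \emph{limiting} subsidy pays barely more than $\Delta$, the largest amount of wealth that erodes in one round on the way to $z_2$. Write $\delta=\Delta/D$. \citet[Theorem 3]{AAKRZ} prove that the 1-shot subsidy is the best constant subsidy if $\rho\ge\lambda$. Their Theorem 4 and Corollary 1 show that the limiting subsidy beats it if $\rho<\lambda(1-\delta)$. This leaves open what happens between the two bounds, and which subsidy is best when the 1-shot subsidy is not.

We answer both questions when $f$ is convex on $[z_1,z_2]$, and more generally under a chord condition (Assumption~\ref{as:chord}). Our results are the following.
\begin{enumerate}
\item \textbf{The Optimal Constant Subsidy}: Under the chord condition, only the two extremes matter (Theorem~\ref{thm:main}). Let $\rho^*$ be the discount factor at which they tie. The 1-shot subsidy is optimal \emph{if and only if} $\rho\ge\rho^*$. For $\rho<\rho^*$, the optimal loss is that of the limiting subsidy.

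\item \textbf{A Sharp Detail-Free Rule}: Under the same condition, the 1-shot subsidy is optimal whenever
\[
(1-\rho)(\lambda-\rho)\le \frac{\rho\,\delta^2}{1-\delta},
\]
and no weaker condition on $(\lambda,\rho,\delta)$ suffices (Corollary~\ref{cor:free}). For $\lambda=0.9$ and $\delta=1/2$, the earlier results place the critical discount factor in $[0.45,0.9]$. This rule places it in $[0.45,0.466]$.

\item \textbf{The Gaussian Admissions Model}: The admission thresholds that produce three fixed points form an interval. On its lower half, the chord condition holds for every starting wealth. For $\mu^0=z_1$ it holds on at least three quarters of the interval, and on a fraction tending to one as the update rule becomes steep (Theorem~\ref{thm:gauss}).

\item \textbf{Time-Varying Subsidies}: For every S-shaped update rule, which includes every Gaussian instance with three fixed points, we characterize when the 1-shot subsidy is optimal among \emph{all} payment schedules (Theorem~\ref{thm:all}). This result does not use the chord condition.
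\end{enumerate}

The difficulty in the first result is that the loss has no evident concavity in $C$: changing $C$ changes both the number of rounds and the wealth levels visited. Our proof splits a trajectory at the bottleneck, the point where erosion is largest. It then matches what a slow subsidy saves before the bottleneck, level by level, against what it loses afterwards.

\subsection{Discussion and Limitations}

Some shape hypothesis is needed for the first two results. Without one, the condition $\rho\ge\lambda$ cannot be relaxed using $\delta$ alone when $\delta<1/2$ (Example~\ref{ex:shape}). Even in the Gaussian model, an intermediate subsidy can beat both extremes when the admission threshold is near the top of its interval and $\lambda$ is small (Example~\ref{ex:gauss}). Where the chord condition fails, we do not determine the best constant subsidy. There we only tighten the two earlier bounds (Lemma~\ref{lem:bounds}).

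We keep the modeling conventions of \citet{AAKRZ}. The dynamics are deterministic, the designer has no budget cap, and reaching $z_2$ counts as success. The limiting subsidy is a limit of successful subsidies and is not itself successful. So for $\rho<\rho^*$ the optimal loss is approached but not attained.

\subsection{Related Work}

Persistent inequality as a consequence of multiple steady states is a classical theme in economics \citep{CL93,GZ93}. In computer science, \citet{MOS19} and \citet{HK21} study how selection rules shape populations over many rounds. Our model, objective and two extreme subsidies all come from \citet{AAKRZ}, which is the closest work. We know of no later improvement of their subsidy theorems.

Similar comparisons arise in other models. \citet{ACFM25} give an exact condition for lump-sum injections to cost less than perpetual transfers in a stochastic model of household capital. \citet{GH22} reduce the cheapest repayment of a student loan to a comparison of two strategies. Neither paper optimizes over constant payments under a nonlinear update rule of the kind studied here.

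If the wealth gap is read as a stock and the subsidy as a harvest, the time-varying problem has the dynamics of the resource models of \citet{Clark71}, \citet{MM83} and \citet{KR06}. Those papers maximize the discounted harvest, whereas our designer wants it small. Rewriting a linear objective as a sum of one-round gains, as we do in Claim~\ref{clm:identity}, is a standard device from that literature; see also \citet{SS75}. Theorem~\ref{thm:all} combines this device with a dynamic programming argument. A constant subsidy cannot be adjusted round by round, so Theorem~\ref{thm:main} needs a different proof.

\section{Preliminaries}

For a function $f$, we write $f^t$ for its $t$-th iterate.

\begin{definition}[Shapes]
A function $f$ \emph{lies below its chord} on $[x,x']$ if $f(sx+(1-s)x')\le sf(x)+(1-s)f(x')$ for all $s\in[0,1]$. It is \emph{S-shaped} on $[x,x']$ if, for some $\hat x\in[x,x']$, it is convex on $[x,\hat x]$ and concave on $[\hat x,x']$.
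\end{definition}

The next claim will combine estimates from the two sides of the bottleneck.

\begin{claim}\label{clm:amgm}
Let $X,Y,\Delta,r>0$, let $\theta\in[0,1]$, and let $i,j\ge0$ be integers. If
\[
r\le\Big(1+\frac{\theta\Delta}{X}\Big)\Big(1+\frac{\Delta}{X}\Big)^i
\quad\text{and}\quad
r\le\Big(1+\frac{(1-\theta)\Delta}{Y}\Big)\Big(1+\frac{\Delta}{Y}\Big)^j,
\]
then $r\le\big(1+\frac{\Delta}{X+Y}\big)^{i+j+1}$.
\end{claim}

\begin{proof}
For every $s\in[0,1]$, the weighted AM--GM inequality gives
\[
\Big(1+\frac{s\Delta}{X}\Big)^{\frac{X}{X+Y}}\Big(1+\frac{(1-s)\Delta}{Y}\Big)^{\frac{Y}{X+Y}}\le 1+\frac{\Delta}{X+Y}.
\]
Raise the two hypotheses to the powers $X/(X+Y)$ and $Y/(X+Y)$ and multiply them. Then apply this inequality once with $s=\theta$, $i$ times with $s=1$, and $j$ times with $s=0$.
\end{proof}

\section{Model}

The following assumption is in force throughout the paper.

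\begin{assumption}\label{as:basic}
The update rule $f:\reals\to\reals$ is continuous and strictly increasing. It has fixed points $z_1<z_2$, with $f(x)<x$ on $(z_1,z_2)$. The initial wealth $\mu^0$ lies in $[z_1,z_2)$.
\end{assumption}

A \emph{schedule} is a sequence of payments $c_t\ge0$, under which $\mu^{t+1}=f(\mu^t+c_t)$. Let $T\le\infty$ be the first time at which $\mu^t\ge z_2$, and call the schedule \emph{successful} if $T<\infty$. For $\lambda,\rho\in(0,1)$, its loss is
\begin{equation}\label{eq:loss}
L=\lambda\sum_{0\le t<T}\rho^tc_t+(1-\lambda)\sum_{1\le t<T}\rho^t(z_2-\mu^t).
\end{equation}
We write $L(C)$ for the loss of the constant subsidy $c_t=C$. With $D=z_2-\mu^0$, the 1-shot subsidy is $C=D$, and its loss is $\lambda D$. Define
\[
\Delta=\max\{x-f(x):\ f^{-1}(\mu^0)\le x\le z_2\},
\]
and let the \emph{bottleneck} $x_\Delta$ be the smallest maximizer. Then $x_\Delta<z_2$ and $0<\Delta<D$. For $\mu^0=z_1$ this is the parameter $\Delta$ of \citet{AAKRZ}. For larger $\mu^0$ it leaves out wealth levels that the population has already passed.

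Our main theorem uses one more assumption, which we mention explicitly wherever it is needed.

\begin{assumption}[Chord condition]\label{as:chord}
The rule $f$ is convex on $[f^{-1}(\mu^0),x_\Delta]$ and lies below its chord on $[x_\Delta,z_2]$.
\end{assumption}

If $f$ is convex on $[z_1,z_2]$, the chord condition holds for every $\mu^0$.

\section{Subsidized Dynamics and Properties}\label{sec:dyn}

\subsection{Computing the Savings of a Schedule}

We measure wealth by its distance from $z_2$. Let $\bar D=z_2-z_1$. Define $g(y)=z_2-f(z_2-y)$ for $y\in[0,\bar D]$, and $g(y)=0$ for $y<0$. Then $g$ is an increasing bijection of $[0,\bar D]$, with $g(y)>y$ in the interior. Let $d_t=\max(z_2-\mu^t,0)$ be the gap before the payment in round $t$, and let $y_t=d_t-c_t$ be the gap after it. Thus $d_0=D$, and $d_{t+1}=g(y_t)$ for $t<T$.

\begin{claim}\label{clm:identity}
Let $h(y)=\lambda y-\rho g(y)$. The savings of any schedule relative to the 1-shot subsidy are
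\[
\lambda D-L=\sum_{0\le t<T}\rho^th(y_t).
\]
\end{claim}

\begin{proof}
Substituting $c_t=d_t-y_t$ in \eqref{eq:loss} gives $L=\lambda D+\sum_{1\le t<T}\rho^td_t-\lambda\sum_{t<T}\rho^ty_t$. Since $d_T=0$ when $T$ is finite, the middle sum equals $\sum_{t<T}\rho^{t+1}g(y_t)$.
\end{proof}

\subsection{The Limiting Subsidy}

We use the notation
\[
\bar y=z_2-f^{-1}(\mu^0),\qquad Y=z_2-x_\Delta,\qquad b=D-\Delta,\qquad X=b-Y,
\]
and, for $y\in[0,\bar y]$,
\[
\Gamma(y)=g(y)-\Delta,\qquad v(y)=y-\Gamma(y).
\]
So $v(y)$ is the progress made in one round under the subsidy $\Delta$. The definitions of $\Delta$ and $x_\Delta$ give $0\le v\le\Delta$ on $[0,\bar y]$, $v(Y)=0$, and $v>0$ on $(Y,\bar y]$. Since $g(\bar y)=D$, the map $\Gamma$ sends $[Y,\bar y]$ increasingly onto $[Y,b]$, and
\[
0<Y\le b\le\bar y\le D.
\]

\begin{claim}\label{clm:escape}
A constant subsidy $C$ is successful if and only if $C>\Delta$. For $C=\Delta+\varepsilon$ with $\varepsilon>0$, we have $y_0=b-\varepsilon$ and
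\begin{equation}\label{eq:step}
y_{t+1}=\Gamma(y_t)-\varepsilon=y_t-v(y_t)-\varepsilon\qquad\text{as long as }y_t>0.
\end{equation}
For $C=\Delta$, we have $y_t=\Gamma^t(b)\in[Y,b]$ for all $t$. Finally, $L(C)\to L(\Delta)$ as $C\downarrow\Delta$.
\end{claim}

\begin{proof}
The recursions follow from $y_{t+1}=g(y_t)-C$. For $C=\Delta$ we get $y_t\ge Y>0$ for all $t$. So this subsidy fails, and by monotonicity so does every smaller one. For $\varepsilon>0$, the sequence $y_t$ stays below $b$ and falls by at least $\varepsilon$ per round until it is nonpositive. As $\varepsilon\to0$, each $y_t$ tends to $\Gamma^t(b)>0$. Hence $T\to\infty$, and the loss converges by dominated convergence.
\end{proof}

The success criterion is essentially an observation of \citet{AAKRZ}. The loss of the limiting subsidy is
\begin{equation}\label{eq:limit}
L(\Delta)=\frac{\lambda\Delta}{1-\rho}+(1-\lambda)\sum_{t\ge1}\rho^t\big(\Delta+\Gamma^t(b)\big).
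\end{equation}
As $\rho$ runs over $(0,1)$, this increases strictly and continuously from $\lambda\Delta<\lambda D$ to $\infty$.

\begin{definition}
We let $\rho^*$ be the unique $\rho\in(0,1)$ at which $L(\Delta)=\lambda D$.
\end{definition}

Even without the chord condition, both bounds of \citet{AAKRZ} can be tightened.

\begin{lemma}\label{lem:bounds}
There is a number $\rho_c$ such that the 1-shot subsidy is optimal among successful constant subsidies exactly when $\rho\ge\rho_c$. It satisfies
\[
\lambda\Big(1-\frac\Delta D\Big)\ \le\ \frac{\lambda b}{\lambda D+(1-\lambda)g(b)}\ \le\ \rho^*\ \le\ \rho_c\ \le\ \lambda\sup_{0<y\le b}\frac{y}{g(y)}\ \le\ \lambda .
\]
The first inequality is strict if $\mu^0=z_1$, and the last is strict if $f'(z_2)>1$.
\end{lemma}

The proof is in Appendix~\ref{app:bounds}.

\subsection{A Potential Function}

For $y\in[Y,b]$, let
\[
R(y)=\sum_{t\ge0}\rho^th(\Gamma^t(y)).
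\]
Then $h(y)=R(y)-\rho R(\Gamma(y))$. In particular $h(Y)=(1-\rho)R(Y)$. By Claim~\ref{clm:identity}, $R(b)=\lambda D-L(\Delta)$.

\begin{lemma}\label{lem:potential}
Suppose that the chord condition holds, that $L(\Delta)=\lambda D$, and that $X>0$. Then $B=-R(Y)$ is positive. The function $\psi=1+R/B$ is convex and increasing on $[Y,b]$, with $\psi(Y)=0$ and $\psi(b)=1$. Moreover, for all $y\in[Y,b]$,
\begin{equation}\label{eq:speed}
v(y)\le\Delta\,\frac{\Gamma(y)-Y}{X}\qquad\text{and}\qquad v(y)\le\Delta\,\psi(\Gamma(y)).
\end{equation}
\end{lemma}

\begin{proof}
We have $R(b)=0$. This forces $\rho<\lambda$, since otherwise $h<0$ on $[Y,b]$. By the chord condition, $\Gamma$ is concave and increasing on $[Y,\bar y]$, and so are its iterates. Expanding $h$ gives
\[
R(y)=\lambda y-(1-\lambda)\sum_{t\ge1}\rho^t\Gamma^t(y)-\frac{\rho\Delta}{1-\rho},
\]
so $R$ is convex. Substituting $\Gamma^t(y)=y-\sum_{j<t}v(\Gamma^j(y))$ gives
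\begin{equation}\label{eq:R}
R(y)-R(Y)=\frac{\lambda-\rho}{1-\rho}\,(y-Y)+\frac{1-\lambda}{1-\rho}\sum_{j\ge0}\rho^{j+1}v(\Gamma^j(y)).
\end{equation}
On $[Y,\bar y]$ the function $v$ is convex, nonnegative and zero at $Y$, so it is nondecreasing. Hence $R$ is strictly increasing. This proves everything except \eqref{eq:speed}, which is trivial at $y=Y$.

On $(Y,\bar y]$, consider the ratios
\[
\frac{\Gamma(y)-Y}{v(y)}=\frac{y-Y}{v(y)}-1
\qquad\text{and}\qquad
s(y)=\frac{v(\Gamma(y))}{v(y)}=\frac{\Gamma(y)-\Gamma(\Gamma(y))}{y-\Gamma(y)}.
\]
The first is nonincreasing, because $v$ is convex and $v(Y)=0$. The second is the slope of the concave function $\Gamma$ over $[\Gamma(y),y]$. Both endpoints increase with $y$, so $s$ is nonincreasing too. As $s>0$, the ratio $v(\Gamma^{j+1}(y))/v(y)=\prod_{i=0}^{j}s(\Gamma^i(y))$ is nonincreasing for every $j\ge0$. By \eqref{eq:R}, $\psi(\Gamma(y))/v(y)$ is a nonnegative combination of these ratios, so it is also nonincreasing.

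At $y=\bar y$ we have $\Gamma(y)=b$ and $v(y)\le\Delta$. Therefore $(\Gamma(y)-Y)/v(y)\ge X/\Delta$ and $\psi(\Gamma(y))/v(y)\ge1/\Delta$ throughout $(Y,\bar y]$.
\end{proof}

\section{Optimal Subsidy Interventions}\label{sec:int}

\subsection{Constant Subsidies}

Our main result says that, under the chord condition, the designer only needs to compare the two extremes.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:basic} and~\ref{as:chord} hold, and let $\lambda,\rho\in(0,1)$. Then
\[
\inf_{C>\Delta}L(C)=\min\{\lambda D,\ L(\Delta)\}.
\]
The 1-shot subsidy is optimal among successful constant subsidies if and only if $\rho\ge\rho^*$, and it is the unique optimum if $\rho>\rho^*$. If $\rho<\rho^*$, then $L(C)>L(\Delta)$ for every $C>\Delta$, and the infimum is approached as $C\downarrow\Delta$.
\end{theorem}

The main step is the case in which the two extremes tie.

\begin{lemma}\label{lem:tie}
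Suppose that the chord condition holds and that $L(\Delta)=\lambda D$. Then $L(C)\ge\lambda D$ for all $C>\Delta$.
\end{lemma}

\begin{proof}
Let $C=\Delta+\varepsilon$. By Claim~\ref{clm:identity}, we must show that $\sum_{t<T}\rho^th(y_t)\le0$. By \eqref{eq:limit}, the tie implies $\Delta/(1-\rho)\le D$, which we rewrite as
\begin{equation}\label{eq:rho}
1+\frac{\Delta}{X+Y}\le\frac1\rho .
\end{equation}
The chord condition gives $g(y)\ge yg(Y)/Y=(1+\Delta/Y)y$ on $[0,Y]$. Hence
\begin{equation}\label{eq:chord}
h(y)\le\frac yY\,h(Y)\quad\text{and}\quad v(y)\le\Delta\Big(1-\frac yY\Big)\qquad\text{for }y\in[0,Y].
\end{equation}
Also $h(y)\le0$ for $y\le0$. If $X=0$, then $h(Y)=(1-\rho)R(b)=0$ and every $y_t$ is at most $Y$, so every term of the sum is nonpositive. From now on let $X>0$, and take $B$ and $\psi$ from Lemma~\ref{lem:potential}.

Let $n<T$ be the first round with $y_n\le Y$. Put $a_t=y_t+\varepsilon$, and write $v_t=v(y_t)$ when $y_t>0$. Then $a_0=b$, and by \eqref{eq:step},
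\[
a_{t+1}=\Gamma(y_t)=a_t-\varepsilon-v_t>Y\qquad\text{for }t<n.
\]
In particular $y_n\le Y<a_n$. So for some $\theta\in(0,1]$ we have $a_n-Y=\theta\varepsilon$ and $Y-y_n=(1-\theta)\varepsilon$.

\medskip\noindent\emph{Step 1: before the bottleneck.}
For $t<n$ we have $h(y_t)=R(y_t)-\rho R(a_{t+1})$. Summing, and using $R(a_0)=0$ and $R=B(\psi-1)$, we get
\begin{equation}\label{eq:before}
\sum_{t<n}\rho^th(y_t)=\rho^nB(1-A),\qquad
A=\psi(a_n)+\sum_{t<n}\rho^{t-n}\big(\psi(a_t)-\psi(y_t)\big).
\end{equation}
Since $a_{t+1}\le y_t<a_t$, the convexity of $\psi$ gives
\[
\psi(a_t)-\psi(y_t)\ge\frac{\varepsilon}{\varepsilon+v_t}\big(\psi(a_t)-\psi(a_{t+1})\big).
\]
As $\psi(a_0)=1$, it follows that $A\ge\int_0^1w(u)\,du$, where
\[
w(u)=\begin{cases}
1&\text{if }0<u\le\psi(a_n),\\[2pt]
\dfrac{\rho^{t-n}}{1+v_t/\varepsilon}&\text{if }\psi(a_{t+1})<u\le\psi(a_t)\text{ with }t<n.
\end{cases}
\]

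\medskip\noindent\emph{Step 2: after the bottleneck.}
Let $p_t=1-\max(y_t,0)/Y$ for $n\le t<T$, and let $p_t=1$ for $t\ge T$. This sequence is nondecreasing in $[0,1]$, and $p_{T-1}=1$. By \eqref{eq:chord} and $h(Y)=-(1-\rho)B$, we have $h(y_t)\le-(1-\rho)B(1-p_t)$ for $n\le t<T$. Therefore
\begin{equation}\label{eq:after}
\sum_{n\le t<T}\rho^th(y_t)\le-\rho^nB(1-A'),\qquad
A'=(1-\rho)\sum_{j\ge0}\rho^jp_{n+j}.
\end{equation}
For $u\in(0,1]$, let $m(u)$ be the least $j\ge0$ with $p_{n+j}\ge u$. Writing $p_{n+j}=\int_0^1\mathbf 1[j\ge m(u)]\,du$ shows that $A'=\int_0^1\rho^{m(u)}du$.

By \eqref{eq:before} and \eqref{eq:after}, the total savings are at most $\rho^nB(A'-A)$. So it suffices to prove that $w(u)\ge\rho^{m(u)}$ for every $u\in(0,1]$.

\medskip\noindent\emph{Step 3: matching the two sides.}
The inequality is clear for $u\le\psi(a_n)$. Otherwise, let $t<n$ satisfy $\psi(a_{t+1})<u\le\psi(a_t)$, and set $m=m(u)$ and $r=1+v_t/\varepsilon$. We need to show that $r\le\rho^{-(n-t+m)}$. We bound $r$ once from each side of the bottleneck.

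For $s\le n$, let $\xi_s=1+\Delta(a_s-Y)/(X\varepsilon)$, so that $\xi_n=1+\theta\Delta/X$. For $s<n$, the first inequality in \eqref{eq:speed} gives $1+v_s/\varepsilon\le\xi_{s+1}$. Hence
\[
\xi_s=\xi_{s+1}+\frac\Delta X\Big(1+\frac{v_s}\varepsilon\Big)\le\Big(1+\frac\Delta X\Big)\xi_{s+1},
\]
and so
\begin{equation}\label{eq:r1}
r\le\xi_{t+1}\le\Big(1+\frac{\theta\Delta}X\Big)\Big(1+\frac\Delta X\Big)^{n-t-1}.
\end{equation}

For $s\ge n$, let $\zeta_s=1+\Delta p_s/\varepsilon$, so that $\zeta_n\le1+(1-\theta)\Delta/Y$. If $p_s<1$, then \eqref{eq:step} and \eqref{eq:chord} give
\[
p_{s+1}-p_s\le\frac{\varepsilon+v_s}Y\le\frac{\varepsilon+\Delta p_s}Y.
\]
Thus $\zeta_{s+1}\le(1+\Delta/Y)\zeta_s$, and this also holds if $p_s=1$. The second inequality in \eqref{eq:speed} gives $v_t\le\Delta\psi(a_{t+1})<\Delta u\le\Delta p_{n+m}$. Hence
\begin{equation}\label{eq:r2}
r\le\zeta_{n+m}\le\Big(1+\frac{(1-\theta)\Delta}Y\Big)\Big(1+\frac\Delta Y\Big)^m.
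\end{equation}

Applying Claim~\ref{clm:amgm} to \eqref{eq:r1} and \eqref{eq:r2}, and then \eqref{eq:rho}, we conclude that
\[
r\le\Big(1+\frac\Delta{X+Y}\Big)^{n-t+m}\le\rho^{-(n-t+m)}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $C>\Delta$. Its trajectory does not depend on $\lambda$ or $\rho$.

Suppose that $\rho\ge\rho^*$. The loss $L(C)$ is nondecreasing in $\rho$, and by Lemma~\ref{lem:tie} it is at least $\lambda D$ at $\rho^*$. So $L(C)\ge\lambda D$. If $C<D$, then $T\ge2$ and $L(C)$ is strictly increasing in $\rho$. If $C>D$, then $L(C)=\lambda C>\lambda D$. This gives uniqueness for $\rho>\rho^*$.

Suppose that $\rho<\rho^*$. Write $L=\lambda M+(1-\lambda)G$, where $M$ and $G$ are the two sums in \eqref{eq:loss}. Since $L(\Delta)<\lambda D$, we have $M(\Delta)<D$. So there is a weight $\lambda'\in(0,1)$ with
\[
\lambda'\big(D-M(\Delta)\big)=(1-\lambda')G(\Delta).
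\]
The two extremes tie at $(\lambda',\rho)$. Let $\eta=G(C)/G(\Delta)$. Every gap $d_t$ is weakly smaller under $C$ than under $\Delta$, and $d_1$ is strictly smaller, so $0\le\eta<1$. Lemma~\ref{lem:tie}, applied at $(\lambda',\rho)$, gives
\[
D-M(C)\le\frac{1-\lambda'}{\lambda'}\,G(C)=\eta\big(D-M(\Delta)\big).
\]
Returning to the weight $\lambda$, we obtain
\[
\lambda D-L(C)=\lambda\big(D-M(C)\big)-(1-\lambda)\eta G(\Delta)\le\eta\big(\lambda D-L(\Delta)\big)<\lambda D-L(\Delta).
\]
So $L(C)>L(\Delta)$. Claim~\ref{clm:escape} shows that $L(\Delta)$ is the infimum.
\end{proof}

\subsection{A Detail-Free Rule}

Computing $\rho^*$ requires one trajectory of the dynamics. A designer who knows only $\delta=\Delta/D$ can use the following test instead. It holds whenever $\rho\ge\lambda$, and also on an interval of discount factors below $\lambda$.

\begin{corollary}\label{cor:free}
Under Assumptions~\ref{as:basic} and~\ref{as:chord}, the 1-shot subsidy is optimal among successful constant subsidies whenever
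\begin{equation}\label{eq:free}
(1-\rho)(\lambda-\rho)\le\frac{\rho\,\delta^2}{1-\delta}.
\end{equation}
Conversely, suppose that $\lambda,\rho,\delta\in(0,1)$ violate \eqref{eq:free}. Then the 1-shot subsidy is not optimal in some instance with $f$ convex on $[z_1,z_2]$, $\mu^0=z_1$ and $\Delta/D=\delta$.
\end{corollary}

\begin{proof}
Let $q=1-\delta=b/D$. The function $\Gamma(y)-qy$ is concave on $[Y,\bar y]$ and nonnegative at both endpoints. Hence $\Gamma^t(b)\ge q^tb$, and \eqref{eq:limit} gives
\begin{align*}
\frac{L(\Delta)-\lambda D}{D}
&\ge\frac{\lambda\delta}{1-\rho}-\lambda+(1-\lambda)\Big(\frac{\rho\delta}{1-\rho}+\frac{\rho q^2}{1-\rho q}\Big)
=\frac{\rho\delta^2-q(1-\rho)(\lambda-\rho)}{(1-\rho)(1-\rho q)}.
\end{align*}
The right side is nonnegative exactly when \eqref{eq:free} holds, and then Theorem~\ref{thm:main} applies.

For the converse, take $D=\bar D$, $\Delta=\delta D$ and $0<Y<b$. Let $g$ be piecewise linear through $(0,0)$, $(Y,Y+\Delta)$ and $(D,D)$. It is concave and strictly increasing, and
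\[
\Gamma^t(b)=Y+(b-Y)\Big(\frac{b-Y}{D-Y}\Big)^t\longrightarrow q^tb\qquad\text{as }Y\to0.
\]
So the lower bound above is attained in the limit. If \eqref{eq:free} fails, then $L(\Delta)<\lambda D$ for small $Y$.
\end{proof}

The next example shows that the corollary needs a shape hypothesis.

\begin{example}\label{ex:shape}
Let $\delta<1/2$ and $\rho<\lambda$, and scale wealth so that $D=\bar D=1$. For $0<\varepsilon<\delta/2$, let $g$ be piecewise linear through
\[
(0,0),\qquad\big(\tfrac14-\tfrac\delta2,\ \tfrac14+\tfrac\delta2\big),\qquad\big(\tfrac12-\varepsilon,\ \tfrac12+\varepsilon\big),\qquad(1,1).
\]
Assumption~\ref{as:basic} holds, and $\Delta=\delta$. The subsidy $C=\frac12+\varepsilon$ has $y_0=\frac12-\varepsilon$ and $y_1=0$. It saves $\lambda(\frac12-\varepsilon)-\rho(\frac12+\varepsilon)$, which is positive for small $\varepsilon$.
\end{example}

\subsection{The Gaussian Admissions Model}

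With Gaussian talent and wealth, \citet[Lemma 1]{AAKRZ} derive the update rule $f(x)=1-\Phi(K(\tau-(1-\alpha)x))$. Here $\Phi$ is the standard normal distribution function, $\tau$ is the admission threshold, and $\alpha<1$ is the university's weight on talent. The constant $K>0$ does not depend on $\tau$. Equivalently,
\[
f(x)=\Phi\big(k(x-x^*)\big),\qquad k=(1-\alpha)K,\qquad x^*=\frac{\tau}{1-\alpha}.
\]
In the coordinate $u=k(x-x^*)$ we have
\[
x-f(x)=x^*-H(u),\qquad\text{where } H(u)=\Phi(u)-u/k.
\]
If $k\le\sqrt{2\pi}$, then $H$ is decreasing and $f$ has one fixed point. Otherwise, let $\bar u>0$ solve $\Phi'(\bar u)=1/k$. Then $H$ increases on $[-\bar u,\bar u]$ and decreases on either side, with $H(u)\to\mp\infty$ as $u\to\pm\infty$. So $f$ has three fixed points exactly when
\[
\kappa=\frac{x^*-H(-\bar u)}{H(\bar u)-H(-\bar u)}\in(0,1).
\]
The number $\kappa$ is the relative position of $\tau$ in the interval of such thresholds, and $\kappa=1/2$ corresponds to $\tau=(1-\alpha)/2$. The coordinate $u_2$ of $z_2$ lies in $(-\bar u,\bar u)$, so $f'(z_2)>1$. By Lemma~\ref{lem:bounds}, $\rho_c<\lambda$ in every such instance.

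\begin{theorem}\label{thm:gauss}
Consider the Gaussian model with three fixed points. The chord condition, and hence the conclusion of Theorem~\ref{thm:main}, holds in each of the following cases:
\begin{enumerate}
\item $\kappa\le1/2$ and $\mu^0\in[z_1,z_2)$;
\item $\kappa\le3/4$ and $z_1\le\mu^0\le\Phi(-\bar u)$, which includes $\mu^0=z_1$.
\end{enumerate}
For any fixed $\kappa_0<1$ and all sufficiently large $k$, the constant $3/4$ can be replaced by $\kappa_0$.
\end{theorem}

\begin{proof}[Proof Sketch]
In the first case $f$ is convex on $[z_1,z_2]$. In the second, we rescale $H$ on $[-\bar u,\bar u]$ into a distribution function. The chord condition then follows from a lower bound on its hazard rate at the upper quartile. Appendix~\ref{app:gauss} contains the full proof.
\end{proof}

For illustration, the instance in Figure 2 of \citet{AAKRZ} has $\kappa\approx0.69$. The theorem cannot be extended to all $\kappa<1$.

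\begin{example}\label{ex:gauss}
Fix $k>\sqrt{2\pi}$, take $\mu^0=z_1$, and let $\kappa\uparrow1$. Then $u_2\to\bar u$, so $f'(z_2)\to1$. The quantities $z_1$, $z_2$ and $\Delta$ converge, with $\Delta\to H(\bar u)-H(-\bar u)>0$ and $b\ge Y\to2\bar u/k$. So the limit of $z_1+\Delta$ lies strictly between those of $z_1$ and $z_2$, and $b/g(b)$ tends to a limit below $1$.

We can therefore fix $\kappa$ close to $1$ and a number $r$ with $b/g(b)<r<1/f'(z_2)$. Then we fix a small $y\in(0,b)$ with $y>rg(y)$. Let $\rho=r\lambda$. For every $C\in[\Delta,D]$, \eqref{eq:loss} gives
\[
\frac{\lambda D-L(C)}{\lambda}\longrightarrow(D-C)-r\,g(D-C)\qquad\text{as }\lambda\to0.
\]
This limit is positive for $C=D-y$ and negative for $C=\Delta$. So $L(D-y)<\lambda D<L(\Delta)$ for small $\lambda$.
\end{example}

\subsection{Time-Varying Subsidies}

We now drop the chord condition and allow arbitrary schedules. For S-shaped rules, it is enough to test the 1-shot subsidy against schedules that make one partial payment at the start and nothing afterwards.

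\begin{theorem}\label{thm:all}
Suppose that Assumption~\ref{as:basic} holds and that $f$ is S-shaped on $[z_1,z_2]$. The 1-shot subsidy is optimal among all schedules, or equivalently among all successful schedules, if and only if
\begin{equation}\label{eq:all}
\lambda(z_2-x)\le(1-\lambda)\sum_{t\ge1}\rho^t\big(z_2-f^t(x)\big)\qquad\text{for all }x\in[\mu^0,z_2].
\end{equation}
If $f$ is convex on $[z_1,z_2]$, it suffices to check $x=\mu^0$. If $\mu^0=z_1$, then \eqref{eq:all} is equivalent to $\rho\ge\lambda$. If $\mu^0>z_1$ and $f'(z_2)>1$, then \eqref{eq:all} holds for some $\rho<\lambda$.
\end{theorem}

\begin{proof}[Proof Sketch]
Letting $x\to z_2$ in \eqref{eq:all} shows that $h$ first decreases and then increases. For such $h$, the best savings available from one initial payment satisfy the Bellman inequality, so they bound the savings of every schedule. Appendix~\ref{app:all} contains the full proof.
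\end{proof}

In the Gaussian model, then, $\rho\ge\lambda$ is the exact condition against arbitrary schedules only when the population starts at $z_1$. Against constant subsidies it is never exact.

\appendix

\section{Omitted Proofs for Section~\ref{sec:dyn}: Subsidized Dynamics}

\subsection{Proof of Lemma~\ref{lem:bounds}}\label{app:bounds}

Suppose that $\rho\ge\lambda\sup_{0<y\le b}y/g(y)$. Then $h\le0$ on $(-\infty,b]$, so the 1-shot subsidy is optimal by Claims~\ref{clm:identity} and~\ref{clm:escape}. If $\rho<\rho^*$, then $L(C)<\lambda D$ for $C$ slightly above $\Delta$, so it is not optimal. Each $L(C)$ is continuous and nondecreasing in $\rho$. Hence the 1-shot subsidy is optimal on a set of the form $[\rho_c,1)$, and $\rho_c$ lies between these two bounds.

In \eqref{eq:limit} we have $\Delta+\Gamma^t(b)\le g(b)$ for $t\ge1$. At $\rho=\rho^*$ this gives
\[
(1-\rho^*)\lambda D\le\lambda\Delta+(1-\lambda)\rho^*g(b),
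\]
which rearranges to the second inequality. The first follows from $g(b)\le g(\bar y)=D$. It is strict if $\mu^0=z_1$, since then $b<D=\bar y$.

Finally, $y/g(y)$ is continuous and less than $1$ on $(0,b]$. If $f'(z_2)>1$, its limit at $0$ is also less than $1$, and so is its supremum. \qed

\section{Omitted Proofs for Section~\ref{sec:int}: Optimal Subsidy Interventions}

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

If $\kappa\le1/2$, then $H(u_2)=x^*\le H(0)$, so $u_2\le0$. Hence $f$ is convex on $[z_1,z_2]$, which proves the first case.

On $[z_1,z_2]$, the function $x-f(x)$ is maximized only at $u=-\bar u$, where $f(x)=\Phi(-\bar u)>z_1$. So for $\mu^0\le\Phi(-\bar u)$ this point is $x_\Delta$, and $f$ is convex to its left. In the coordinate $u$, the functions $f$ and $H$ differ by a linear function. It remains to show that $H$ lies below its chord on $[-\bar u,u_2]$.

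Define a distribution function on $[-1,1]$ by
\[
Q(w)=\frac{H(\bar uw)-H(-\bar u)}{H(\bar u)-H(-\bar u)}.
\]
Its density is proportional to $e^{\bar u^2(1-w^2)/2}-1$. Also $Q(0)=1/2$ and $Q(u_2/\bar u)=\kappa$. Fix $\kappa_0\in(1/2,1)$ and let $w_0=Q^{-1}(\kappa_0)>0$. If $Q(w)/(1+w)$ is nondecreasing on $(-1,w_0]$, then the chord property holds for every $\kappa\le\kappa_0$.

The derivative of this ratio has the sign of $N(w)=(1+w)Q'(w)-Q(w)$. We have $N(-1)=0$ and $N'(w)=(1+w)Q''(w)$. So $N$ increases on $[-1,0]$ and decreases on $[0,1]$, and it suffices that $N(w_0)\ge0$. In terms of the hazard rate $r=Q'/(1-Q)$, this reads
\begin{equation}\label{eq:hazard}
(1+w_0)\,r(w_0)\ge\frac{\kappa_0}{1-\kappa_0}.
\end{equation}

We use two lower bounds on $r$. First, $Q'$ is log-concave, because $s\mapsto\log(e^s-1)$ is concave and increasing. A log-concave density has a nondecreasing hazard rate \citep{BB05}. Therefore
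\begin{equation}\label{eq:h1}
w_0\,r(w_0)\ge\int_0^{w_0}r(w)\,dw=\log\frac1{2(1-\kappa_0)}.
\end{equation}
Second, $Q'(w)/(1-w^2)$ is decreasing on $[0,1)$, because $(e^s-1)/s$ is increasing. Therefore
\begin{equation}\label{eq:h2}
r(w_0)\ge\frac{1-w_0^2}{\int_{w_0}^1(1-w^2)\,dw}=\frac{3(1+w_0)}{(1-w_0)(2+w_0)}.
\end{equation}

Take $\kappa_0=3/4$, so that the right side of \eqref{eq:hazard} is $3$. If $w_0\le3/10$, then \eqref{eq:h1} gives $(1+w_0)r(w_0)\ge\frac{13}3\log2>3$. If $w_0\ge3/10$, then
\[
(1+w_0)^2-(1-w_0)(2+w_0)=2w_0^2+3w_0-1>0,
\]
and \eqref{eq:h2} gives $(1+w_0)r(w_0)>3$. This proves the second case.

Finally, fix $\kappa_0$ and let $k\to\infty$. Then $\bar u\to\infty$ and $\bar u/k\to0$, so $Q(w)\to1$ for every $w>0$. Hence $w_0\to0$. By \eqref{eq:h1}, $r(w_0)\to\infty$, so \eqref{eq:hazard} holds for all large $k$. \qed

\subsection{Proof of Theorem~\ref{thm:all}}\label{app:all}

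For $y\in[0,\bar D]$, define the continuous function
\[
U(y)=\sum_{t\ge0}\rho^th(g^t(y))=\lambda y-(1-\lambda)\sum_{t\ge1}\rho^tg^t(y).
\]
Then $U(0)=0$ and $U(y)=h(y)+\rho U(g(y))$. Condition \eqref{eq:all} says that $U\le0$ on $[0,D]$.

\paragraph{Necessity.} Suppose that $U(y)>0$ for some $y\le D$. Pay $D-y$ in round $0$, pay nothing in rounds $1,\dots,N-1$, and pay the remaining gap in round $N$. This schedule is successful. It saves $\sum_{t<N}\rho^th(g^t(y))$, which is positive for large $N$.

\paragraph{Sufficiency.} Suppose that $U\le0$ on $[0,D]$. Since $f$ is S-shaped, there is a point $\hat y$ such that $h$ is concave on $[0,\hat y]$ and convex on $[\hat y,\bar D]$.

We first show that $h$ is nonincreasing on $[0,\hat y]$. We may assume that $\hat y>0$. Then $g$ is convex near $0$ and has a finite right derivative $s\ge1$ there. Suppose that $\rho s<\lambda$. Choose $s'\in(s,1/\rho)$ and $\varepsilon\in(0,\bar D]$ such that $g(y)\le s'y$ on $[0,\varepsilon]$. For all $t$ and $y$ we then have
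\[
g^t(y)\le(\bar D/\varepsilon)(s')^ty.
\]
Indeed, if $(s')^ty\le\varepsilon$, then $g^t(y)\le(s')^ty$ by induction, and otherwise the right side exceeds $\bar D$. By dominated convergence,
\[
\lim_{y\downarrow0}\frac{U(y)}y=\lambda-(1-\lambda)\frac{\rho s}{1-\rho s}=\frac{\lambda-\rho s}{1-\rho s}>0,
\]
a contradiction. So the right derivative $\lambda-\rho s$ of $h$ at $0$ is nonpositive, and by concavity $h$ is nonincreasing on $[0,\hat y]$. Since $h$ is convex beyond $\hat y$, there is a point $\check y$ such that $h$ is nonincreasing on $[0,\check y]$ and nondecreasing on $[\check y,\bar D]$.

Let $V(d)=\max_{0\le y\le d}U(y)\ge0$. We claim that
\begin{equation}\label{eq:bellman}
h(y)+\rho V(g(y))\le V(d)\qquad\text{for all }d\in[0,\bar D]\text{ and }y\le d.
\end{equation}
This is clear for $y\le0$. For $y>0$, we take any $y'\in[0,g(y)]$ and show that $h(y)+\rho U(y')\le V(d)$.
\begin{enumerate}
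\item Suppose that $y<\check y$. Let $y''\in[0,y]$ satisfy $g(y'')=y'$. Then $h(y)\le h(y'')$, so $h(y)+\rho U(y')\le U(y'')\le V(d)$.
\item Suppose that $y,y'\ge\check y$. The map $g$ sends $[\check y,\bar D]$ into itself, so $U$ is nondecreasing there. Hence $h(y)+\rho U(y')\le h(y)+\rho U(g(y))=U(y)\le V(d)$.
\item Suppose that $y'<\check y\le y$. Then $U(y')\le V(d)$. Also $h(g^t(y))\ge h(y)$ for all $t$, so $h(y)\le(1-\rho)U(y)\le(1-\rho)V(d)$. These two bounds give the inequality.
\end{enumerate}
Summing \eqref{eq:bellman} along any schedule gives $\sum_{t<T}\rho^th(y_t)\le V(D)=0$. By Claim~\ref{clm:identity}, the 1-shot subsidy is optimal.

\paragraph{The special cases.} If $f$ is convex on $[z_1,z_2]$, then each $g^t$ is concave and $U$ is convex. As $U(0)=0$, the inequality $U(D)\le0$ then implies $U\le0$ on $[0,D]$.

If $\rho\ge\lambda$, then $h\le0$ and so $U\le0$. If $\mu^0=z_1$, then $U(D)=(\lambda-\rho)D/(1-\rho)$, so $\rho\ge\lambda$ is also necessary.

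If $\mu^0>z_1$ and $f'(z_2)>1$, then by compactness $g(y)\ge s_0y$ on $[0,D]$ for some $s_0>1$. Since $g^t(y)\ge g(y)$ for $t\ge1$, we get
\[
U(y)\le\Big(\lambda-\frac{(1-\lambda)\rho s_0}{1-\rho}\Big)y\qquad\text{for }y\in[0,D].
\]
The coefficient is negative at $\rho=\lambda$, and hence also for slightly smaller $\rho$. \qed

\end{document}
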